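# Partial synchrony beyond the Ott–Antonsen boundary in finite bipartite oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bipartite Kuramoto–Sakaguchi model with equal couplings and phase lag $0<\alpha<\pi/4$, the Ott–Antonsen reduction predicts that partial synchrony disappears in a saddle-node bifurcation as the detuning is lowered. We prove that this prediction is extremal. For $N\ge8$ oscillators per population, and for all constants of motion arising from distinct phases, stable partial synchrony occurs on an interval of detunings strictly below the mean-field threshold. The reason is geometric: partially synchronized states are closed curves in the hyperbolic plane, and the mean-field states are the equality cases of the isoperimetric inequality. We also bound the gain uniformly in $N$. For even $N\ge8$ and $\alpha\to0$, the lowest threshold lies between $1.624$ and $1.668$ times the coupling strength, against the mean-field value $\sqrt3$.

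---

Phase diagrams of oscillator populations are often computed on the Ott–Antonsen (OA) manifold [1]. For identical oscillators this manifold is not attracting. Constants of motion divide the phase space into invariant leaves, and the OA manifold is one special leaf of the infinite system [2,3]. A finite network never lies on it, so its transitions need not occur where the reduction puts them.

We study this discrepancy in the bipartite Kuramoto–Sakaguchi (KS) model

$$\dot\theta_i^\sigma=\omega_\sigma-\frac KN\sum_{j=1}^N\sin(\theta_i^\sigma-\theta_j^{\sigma'}-\alpha),\qquad\{\sigma,\sigma'\}=\{A,B\},\tag{1}$$

with $K=1$ and detuning $\Delta=\omega_A-\omega_B>0$. Pomés, Pietras and Montbrió [4] proposed it as a minimal description of cycle skipping in excitatory–inhibitory circuits. Its synchronized (S) state is stable for $\Delta<2\cos^2\alpha$, for every $N>1$. On the OA manifold they found a partially synchronized (PS) state, in which A is in phase and the B-oscillators slip behind it. For $\alpha<\pi/4$ this state is born at

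$$\Delta_{PS}=\sqrt{4\cos^2\alpha-1}.\tag{2}$$

Below this value, their phase diagram has the S-state as its only attractor.

With A in phase, Eq. (1) is a star network, whose OA states and hysteresis were obtained by Vlasov, Pikovsky and Macau [5]. Nonuniform constants of motion are known to modulate PS states [6]. At finite $N$, symmetric rotating solutions, or splay states, have been constructed for Josephson arrays by topological methods [7,8] and computed for excitable neurons [9]. To our knowledge, the onset of PS on a general leaf has not been compared with Eq. (2).

This Letter shows that the comparison always goes the same way when $N\ge8$ and $0<\alpha<\pi/4$, and bounds how far the onset can move. We use the hyperbolic geometry of oscillator ensembles [10] and the correspondence between Adler-type equations and hyperbolic curves known from bicycle kinematics [11]. Degree arguments for curves of prescribed curvature appear, for example, in Ref. [12].

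***PS-states on a general leaf.—*** Set $\theta_i^A=\psi$ and $x_j=\psi-\theta_j^B+\alpha$, and let $\langle\cdot\rangle$ be the average over B. With

$$a=\cos2\alpha,\qquad b=\sin2\alpha,\qquad z=C+iS=\langle e^{ix}\rangle,$$

Eq. (1) becomes

$$\dot x=k-\sin x,\tag{3}$$

$$k=\dot\psi-\omega_B=\Delta-\langle\sin(x-2\alpha)\rangle=\Delta-aS+bC.\tag{4}$$

A *leaf* is the orbit of a configuration of B-phases under the Möbius maps of the circle. Leaves are preserved by Eq. (1), whether or not A is in phase [2,3]. For finite $N\ge3$ we take the B-phases to be distinct. We also allow infinite populations, described by probability measures not supported on two points. The OA leaf consists of the Poisson kernels.

A *PS-state* is a solution of Eqs. (3)–(4) in which every phase satisfies $x(t+T)=x(t)+2\pi$ for some common $T>0$. Let $\Omega$ be the time average of $\dot\psi$, and let $\nu=2\pi/T$. The B-oscillators then have mean frequency $\Omega-\nu$. This definition includes the states of Ref. [4].

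**Theorem 1.** *Let $0<\alpha<\pi/4$. Take any leaf with $N\ge8$ or, more generally, any leaf other than the OA leaf whose atoms have mass at most $1/8$. There are $\Delta_*\in(0,\Delta_{PS})$ and $\varepsilon>0$, depending on $\alpha$ and on the leaf, with the following properties.*

*(a) The leaf carries a PS-state for every $\Delta\in[\Delta_*,\Delta_{PS}]$, and none for $0<\Delta<\Delta_*$.*

*(b) For $\Delta_*<\Delta<\Delta_*+\varepsilon$, it carries a PS-state that is orbitally exponentially stable within the leaf.*

*(c) For these detunings and finite $N$, a nonempty open set of initial conditions of the full network (1) converges to PS-states.*

The proof runs through the section on stability. We then estimate $\Delta_*$ and treat splay states for all $N\ge3$.

***PS-states as closed curves.—*** For an ideal point $\xi$ of the hyperbolic plane $\mathbb H^2$, let $h_\xi$ be its Busemann function, so that $\nabla h_\xi$ is the unit field pointing away from $\xi$. Consider a unit-speed curve $\gamma$ with geodesic curvature $k$, positive for left turns. Let $x_\xi$ be the angle from $\nabla h_\xi$ to $\dot\gamma$.

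In the half-plane $X+iy$ with $\xi=\infty$, we have $h_\xi=-\log y$. If $\eta$ is the Euclidean direction of $\dot\gamma$, then

$$\dot X=y\cos\eta,\qquad\dot y=y\sin\eta,\qquad k=\dot\eta+\cos\eta,\qquad x_\xi=\eta+\pi/2.$$

Hence every $x_\xi$ obeys Eq. (3), and $\dot h_\xi=\cos x_\xi$.

We can therefore regard the B-oscillators as fixed ideal points with distribution $\mu$. The angles to three ideal points determine a unit tangent vector and serve as coordinates for it. A leaf is thus the unit tangent bundle of $\mathbb H^2$, and Eq. (4) prescribes the curvature of $\gamma$. The resulting flow is real analytic. The OA leaf corresponds to the measure $\mu_{OA}$ that is uniform as seen from a base point $O$.

PS-states are exactly the closed solution curves of rotation index one, and $T$ is their length. Since $\sin x_\infty\,dt=dX/y$ is a primitive of the area form, every closed curve satisfies

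$$\oint\cos x_\xi\,dt=0,\qquad\oint\sin x_\xi\,dt=\mathcal A\qquad\text{for all }\xi,\tag{5}$$

where $\mathcal A$ is the signed enclosed area. Integrating Eqs. (3) and (4) over a PS-state gives

$$(\Omega-\omega_B)T=2\pi+\mathcal A,\qquad\Delta T=2\pi+(1+a)\mathcal A.\tag{6}$$

***Extremality of the OA states.—*** Equation (18) of Ref. [4] can be written as $(\Omega-\omega_B)^2=1+\nu^2$. On all other leaves it becomes a strict inequality.

**Theorem 2.** *For $0\le\alpha<\pi/2$, every PS-state satisfies*

$$(\Omega-\omega_B)^2\le1+\nu^2,\qquad\Delta\le D(\nu):=(1+a)\sqrt{1+\nu^2}-a\nu.\tag{7}$$

*Both inequalities are strict unless the leaf is the OA leaf.*

*Proof.* A simple loop in $\mathbb H^2$ enclosing area $\mathcal A$ has length at least $\ell(\mathcal A)=\sqrt{4\pi\mathcal A+\mathcal A^2}$, with equality only for circles [13].

A PS curve is analytic and, having index one, is not multiply covered. It therefore splits into finitely many simple loops. The function $\ell$ is increasing and strictly concave, with $\ell(0)=0$. Consequently $T\ge\ell(|\mathcal A|)$, with equality only for a single circle. Substitution in Eq. (6) gives Eq. (7).

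In the case of equality, $k>1$ is constant. Put $r=k-\sqrt{k^2-1}$. The solutions of Eq. (3) are

$$e^{ix}=\frac{\zeta e^{i\nu t}+ir}{1-ir\zeta e^{i\nu t}},\qquad|\zeta|=1,$$

and so

$$z=ir+(1-r^2)\sum_{n\ge1}(ir)^{n-1}\langle\zeta^n\rangle e^{in\nu t}.$$

By Eq. (4), $\operatorname{Im}(e^{-2i\alpha}z)$ is constant. All moments $\langle\zeta^n\rangle$ must then vanish. Thus $\zeta$ is uniform and the phases form a Poisson kernel. ∎

For $a>0$, the function $D$ attains its minimum $\sqrt{1+2a}=\Delta_{PS}$ at $\nu_*=a/\sqrt{1+2a}$. To pass the OA boundary on another leaf, it is enough to find a PS-state of period $T_*=2\pi/\nu_*$, with the detuning left free.

***Lower bounds on the detuning.—*** We first exclude small detunings, uniformly in the population size.

**Theorem 3.** *The following hold on every leaf.*

*(a) If $0\le\alpha<\pi/2$ and $0<\Delta\le\cos^2\alpha$, no solution of Eqs. (3)–(4) keeps three phases uniformly separated for all $t\ge0$. In particular, there is no PS-state.*

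*(b) If $\alpha=0$ and $0<\Delta\le1.624$, there is no PS-state.*

*Proof.* (a) Such a solution has a compact $\omega$-limit set in the unit tangent bundle. In its projection to $\mathbb H^2$, choose points $P_1,P_2$ at maximal distance $d>0$. Through each passes a solution curve that touches, from inside, the circle of radius $d$ about the other. Its inward curvature is at least $\coth d>1$.

Measure the phases against the counterclockwise tangent of that circle. By Eq. (4), the inward curvature is $\pm\Delta-\langle\sin(x-2\alpha)\rangle$, with the sign set by the direction of travel.

Let $\beta\in[-\pi,\pi]$ be the angle from $\nabla h_\xi$ to the geodesic from $P_1$ to $P_2$. The phases at its ends are $\beta_1-\pi/2$ and $\beta_2+\pi/2$. Adding the two curvature bounds gives

$$2\Delta>2+\langle\cos(\beta_2-2\alpha)-\cos(\beta_1-2\alpha)\rangle.$$

Along the geodesic $\dot\beta=-\sin\beta$, so $\beta$ moves toward zero. During this motion $\cos(\beta-2\alpha)$ decreases only on $[0,2\alpha]$ or on $[-\pi,2\alpha-\pi]$, in either case by at most $1-a$. Hence $2\Delta>1+a=2\cos^2\alpha$.

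(b) With $v=\sin x-\Delta/2$, the equation is $\dot x=-v-\langle v\rangle$. Let $v_\pm\ge0$ be the positive and negative parts of $v$, and define

$$\Psi(x)=\Lambda v_+-v_-,\qquad\Lambda=(3+2\sqrt2)^2.$$

Write $V_\pm=\langle v_\pm\rangle$, and let $p_\pm$ be the masses of the sets $\{v_\pm>0\}$. Since $p_++p_-\le1$, we have $(1+1/p_+)(1+1/p_-)\ge9$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}
-\langle\Psi\dot x\rangle&=\Lambda\langle v_+^2\rangle+\langle v_-^2\rangle+(\Lambda V_+-V_-)(V_+-V_-)\\
&\ge\Lambda(1+1/p_+)V_+^2+(1+1/p_-)V_-^2-(\Lambda+1)V_+V_-\\
&\ge(6\sqrt\Lambda-\Lambda-1)V_+V_-=0.
\end{aligned}$$

If $p_+p_-=0$, the first line is already nonnegative. Integration over a PS-state therefore yields $\int_0^{2\pi}\Psi\,dx\le0$.

On the other hand, writing $\Delta=2\cos\beta$,

$$\int_0^{2\pi}\Psi\,dx=2\cos\beta\,\big[(\Lambda-1)(\tan\beta-\beta)-\pi\big].$$

For $\Delta\le1.624$ we have $\beta>0.623$, so $\tan\beta-\beta>0.0954>\pi/(\Lambda-1)$. The integral is positive, a contradiction. ∎

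***Convexity and confinement.—*** In Lemmas 1–3 we assume that $0\le\alpha<\pi/4$ and that $\mu$ has no atom heavier than $1/8$.

When $P$ is far from $O$, the vector $\nabla h_\xi(P)$ is nearly radial, except for $\xi$ in an arc that shrinks as $P\to\infty$. This arc has mass at most $1/8+o(1)$. The Watanabe–Strogatz potential $H=\langle h_\xi\rangle$ [2,10] thus increases radially far from $O$ and is bounded below.

Let $g$ be the hyperbolic metric and put $\tilde g=e^{2aH}g$. This metric is complete. Since $\nabla^2h_\xi=1$, its curvature is $-(1+a)e^{-2aH}<0$. The geodesic curvature of a curve becomes

$$\tilde k=e^{-aH}(k+aS).$$

Convexity will always refer to $\tilde g$. On such a surface, a simple counterclockwise closed curve with $\tilde k\ge0$ bounds a convex set.

**Lemma 1.** *(i) Let $\Delta>0$. If a closed $C^2$ curve has $k+aS=0$ at every zero of $u=\Delta+bC$, then $u>0$ along it.*

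*(ii) A smooth closed curve of index one with $k+aS>0$ is simple, counterclockwise and convex.*

*In particular, PS curves with $\Delta>0$ are convex and have $\mathcal A>0$.*

*Proof.* (i) We may assume $b>0$. At a zero of $u$,

$$\dot u=b(\langle\sin^2x\rangle-kS)=b(\langle\sin^2x\rangle+aS^2)>0.$$

A periodic function with this property has no zeros. By Eq. (5), the mean of $u$ is $\Delta>0$.

(ii) Follow the forward tangent $\tilde g$-geodesic at $\gamma(t)$ until it meets a large $\tilde g$-circle, at $e(t)$. The normal Jacobi field of this family starts at zero with positive derivative and never vanishes again. So $e(t)$ moves strictly counterclockwise. It makes one turn, because the index is one.

Let $L$ be the tangent geodesic at $\gamma(0)$. Just after $t=0$ and just before $t=T$, the curve lies to the left of $L$. Suppose it meets $L$ in between, first at $t_1$ and last at $t_2$. At these times a forward tangency is excluded by the injectivity of $e$, and a backward tangency by $\tilde k>0$.

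Therefore $e(t_1)$ is to the right of $L$ and $e(t_2)$ is to its left. This is impossible, since $e$ traverses the left arc first. The curve thus lies strictly to the left of each tangent geodesic, apart from the point of contact. ∎

The next lemma is where the bound $1/8$ is needed. Put $\mu_s=(1-s)\mu+s\mu_{OA}$.

**Lemma 2.** *There is $R_0$ such that, for all $s\in[0,1]$, every closed $C^2$ curve satisfying*

$$0\le k+aS\le\Delta_{PS}+bC\tag{8}$$

*for the measure $\mu_s$ stays within distance $R_0$ of $O$.*

*Proof.* Otherwise there are such curves whose farthest points $P_n$ from $O$ tend to infinity. Apply isometries that put $P_n$ at $i$ in the half-plane, with $O$ vertically above it, and take $t=0$ at $P_n$. The curves then lie in $y\ge1$. They pass $i$ moving to the right, since the opposite direction would force $k<-1$, contrary to Eq. (8).

A bounded interval of the real axis now comes from a shrinking arc of the original ideal circle. Along a subsequence these arcs converge to one point, and only an atom at that point can contribute mass. The measures therefore converge, along a further subsequence, to

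$$p\,\delta_\infty+q\,\delta_\xi,\qquad\xi\in\mathbb R,\qquad0\le q=1-p\le1/8.$$

The curvatures are bounded, so we may also assume that the curves converge locally in $C^1$. The limit curve has $y\ge1$, and its direction $\eta$ is Lipschitz with $\eta(0)=0$.

Put $\vartheta=\arg(X-\xi+iy)$, so that $x_\xi=x_\infty-2\vartheta$. In the limit, Eq. (8) gives, almost everywhere,

$$\dot\eta\le\Delta_{PS}-\cos\eta-p\cos(\eta-2\alpha)-q\cos(\eta-2\vartheta-2\alpha),\tag{9}$$

$$\dot\eta\ge-(1+ap)\cos\eta-aq.$$

The lower bound is positive at $\eta=-2\pi/3$. At $\eta=\alpha$, the upper bound is at most

$$\Delta_{PS}-2\cos\alpha+q(1+\cos\alpha)\le-\frac1{2+\sqrt3}+\frac14<0,$$

where we used $2\cos\alpha-\Delta_{PS}=1/(2\cos\alpha+\Delta_{PS})$. Thus $\eta\in[-2\pi/3,\alpha]$ for $t\ge0$. On this interval $\cos\eta-\frac23\sin\eta$ has a positive minimum. Hence $X-\frac23y\to\infty$, and so $X\to\infty$.

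Let $\bar\eta=\limsup_{t\to\infty}\eta$. If $\bar\eta<0$, then $y\to0$, which is impossible. So $\bar\eta\in[0,\alpha]$. For each $\eta_1\in(\bar\eta,\pi/3)$, the function $y\cos\eta_1-X\sin\eta_1$ eventually decreases. It follows that $\limsup\vartheta\le\bar\eta$.

For $0\le\vartheta\le\bar\eta$ we have $\cos(\bar\eta-2\vartheta-2\alpha)\ge\cos(\bar\eta+2\alpha)$. At $\eta=\bar\eta$, the right side of Eq. (9) is therefore asymptotically at most

$$\Delta_{PS}-(1+a)\cos\bar\eta-(p-q)b\sin\bar\eta\le\Delta_{PS}-(1+a)<0.$$

The first inequality follows from $\tan(\bar\eta/2)\le\frac12\tan\alpha$, $b=(1+a)\tan\alpha$ and $p-q\ge\frac12$. At late times, $\eta$ thus decreases at a definite rate whenever it is near $\bar\eta$. This contradicts the definition of $\bar\eta$. ∎

***Existence of PS-states.—*** Assume the hypotheses of Theorem 1. Fix three ideal points, with phases $x_1,x_2,x_3$. Start a solution for $\mu_s$ at $P\in\mathbb H^2$, in the direction with $x_1=0$, and define

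$$F_s(P,\Delta)=\big(x_j(T_*)-x_j(0)-2\pi\big)_{j=1,2,3}.$$

The zeros of $F_s$ are PS-states of period $T_*$. By Theorems 2 and 3, those with $\Delta>0$ satisfy $\cos^2\alpha<\Delta\le\Delta_{PS}$. By Lemmas 1 and 2, their starting points are bounded. The Brouwer degree of $F_s$ on $\mathbb H^2\times(0,\infty)$ is therefore independent of $s$.

We compute it at $s=1$. Here $|z|=\tanh[\operatorname{dist}(O,P)/2]$, the argument of $z$ is the angle from the outward radial direction to $\dot\gamma$, and

$$\dot z=ikz+\tfrac12(1-z^2).$$

Differentiation gives

$$\frac d{dt}\,\frac{S-\Delta/(1+a)}{(1-|z|^2)^{1+a}}=\frac{bC^2}{(1-|z|^2)^{1+a}}.$$

On a periodic solution $C\equiv0$, and then $S$ and $k$ are constant. The period fixes $k=\sqrt{1+\nu^2}$, $z=ir$ with $r=k-\nu$, and $\Delta=D(\nu)$. This solution is a circle about $O$. Since $x_1$ increases strictly along it, $F_1$ has exactly one zero.

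This zero is nondegenerate. A vector in the kernel of the derivative gives a periodic variation with

$$\delta\dot C=-\nu\,\delta S-r\,\delta k,\qquad\delta\dot S=\nu\,\delta C,\qquad\delta k=\delta\Delta-a\,\delta S+b\,\delta C.$$

Hence $\delta\ddot C+rb\,\delta\dot C+\nu(\nu-ar)\,\delta C=0$. Multiplying by $\delta\dot C$ and integrating shows that $\delta C$ is constant. It vanishes because $\delta S$ is periodic, so $\delta S$ and $\delta k$ are constant.

Next, $\delta\dot x_1=\delta k-\cos x_1\,\delta x_1$ has a positive periodic integrating factor, by Eq. (5). Periodicity forces $\delta k=0$, and then $\delta S=\delta\Delta=0$. What remains is a rotation about $O$, which the condition $x_1(0)=0$ excludes.

The degree is thus $\pm1$, and $F_0$ has a zero. By the strict inequality in Theorem 2, *the leaf carries a PS-state with $0<\Delta<\Delta_{PS}$.*

The set of PS-states with $0<\Delta\le\Delta_{PS}$ is compact. Indeed, their detunings exceed $\cos^2\alpha$. They are convex curves in a fixed disc, which bounds $T$ above, and $|\dot x|\le\Delta+2$ bounds $T$ below. Let $\Delta_*<\Delta_{PS}$ be their least detuning. Theorem 1(a) now follows from a comparison principle.

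**Lemma 3.** *Let $0<\Delta\le\Delta_{PS}$. If a smooth closed curve $\Gamma$ of index one satisfies $0<k+aS\le\Delta+bC$, then the leaf carries a PS-state with detuning $\Delta$.*

*Proof.* We use the theorem on lower and upper solutions [14]. Let $f(\varphi,\rho,\rho')$ be locally Lipschitz and periodic in $\varphi$. Let $\rho_-\le\rho_+$ be periodic $C^2$ functions with $\rho_-''\ge f(\varphi,\rho_-,\rho_-')$ and $\rho_+''\le f(\varphi,\rho_+,\rho_+')$. If $|f|\le c(1+\rho'^2)$ between them, then $\rho''=f$ has a periodic solution between them.

By Lemma 1, $\Gamma$ is convex. Take geodesic polar coordinates about an interior point, so that $\tilde g=d\rho^2+J^2d\varphi^2$ with $J,J_\rho>0$. A counterclockwise graph $\rho(\varphi)$ has

$$\tilde k=\frac{J\,(G-\rho'')}{(J^2+\rho'^2)^{3/2}},\qquad G=JJ_\rho+\frac{J_\varphi}J\rho'+\frac{2J_\rho}J\rho'^2.$$

Choose $R_1$ so that $\{\rho<R_1\}$ contains $\Gamma$ and the ball of Lemma 2. Convex curves that enclose $\Gamma$ and lie in $\{\rho\le R_1+1\}$ obey a common bound $|\rho'|\le M$. This holds because their tangent geodesics avoid a fixed disc about the pole.

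Take a smooth cutoff $\chi(\rho,\rho')\in[0,1]$ that equals $1$ when $\rho\le R_1$ and $|\rho'|\le M$, and vanishes when $\rho\ge R_1+1$ or $|\rho'|\ge M+1$. The equation

$$k+aS=\chi\,\max(\Delta+bC,0)$$

has the form $\rho''=f$, with quadratic growth in $\rho'$. The curve $\Gamma$ is a lower solution and $\rho\equiv R_1+1$ is an upper solution. There is therefore a closed solution between them.

This solution is convex, so $|\rho'|\le M$. Lemma 1(i) gives $\Delta+bC>0$, and Lemma 2 then gives $\rho<R_1$. Both modifications are inactive, so the curve solves Eq. (4). ∎

***Stability of PS-states.—*** We show that $\Delta_*$ is a turning point, adapting a classical argument for elliptic problems [15]. Among the PS curves at $\Delta_*$, choose one of largest area, and write it as a graph $\rho_*(\varphi)$ as above.

For nearby graphs, Eq. (4) reads $\mathcal D[\rho]=\Delta$, where $\mathcal D=k+aS-bC$. Its linearization is a periodic operator

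$$\mathcal Lv=-c_2v''+c_1v'+c_0v,\qquad c_2>0.$$

By the Krein–Rutman theorem, $\mathcal L$ has a simple real eigenvalue $\lambda$ with a positive eigenfunction $w$ and a positive adjoint eigenfunction. If $\lambda\ne0$, then for small $\epsilon>0$,

$$\mathcal D[\rho_*-\epsilon\lambda w]=\Delta_*-\epsilon\lambda^2w+O(\epsilon^2)<\Delta_*.$$

Lemma 3 would then give a PS-state below $\Delta_*$. Hence $\lambda=0$.

Pairing with the adjoint eigenfunction shows that $\mathcal Lv=\delta\Delta$ has periodic solutions only for $\delta\Delta=0$, and these are multiples of $w$. Let $\Pi$ be the return map of $(\rho,\rho')$ at $\varphi=0$. The derivative of $\Pi-\mathrm{id}$ with respect to $(\rho,\rho',\Delta)$ thus has rank two. The nearby PS-states form an analytic branch

$$\rho_\tau=\rho_*+\tau w+O(\tau^2),\qquad\Delta(\tau)\ge\Delta(0)=\Delta_*.$$

The area increases with $\tau$. By our choice of $\rho_*$, the function $\Delta(\tau)$ cannot be constant, so $\Delta'(\tau)$ changes sign at $\tau=0$. By Cramer's rule, $\det(d\Pi-\mathrm{id})$ is a continuous nonvanishing multiple of $\Delta'(\tau)$. It changes sign too.

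The flow on the leaf is the geodesic flow plus a rotation of the tangent vector at rate $k$. Its divergence with respect to the Liouville measure is the derivative of $k$ under that rotation, namely $-aC-bS$. Equation (5) gives

$$\det d\Pi=e^{-b\mathcal A}<1.$$

At $\tau=0$ the multipliers are therefore $1$ and $e^{-b\mathcal A}$. For small $\tau$ on the side where $\det(d\Pi-\mathrm{id})>0$, both lie in $(0,1)$. This proves Theorem 1(b).

In the full network, small differences $\epsilon_i$ between the A-phases obey

$$\dot\epsilon_i=-\langle\cos(x-2\alpha)\rangle\,\epsilon_i=-(aC+bS)\,\epsilon_i.$$

Their multipliers also equal $e^{-b\mathcal A}$. Modulo a common rotation, the orbit is thus a hyperbolic sink on its level set of the $N-3$ conserved cross-ratios of B. It persists as a PS-state on neighboring level sets, and the local basins fill an open set. This completes the proof of Theorem 1. ∎

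***How far the boundary moves.—*** For small phase lag, an explicit example nearly attains the lower bound of Theorem 3(b).

**Theorem 4.** *In the setting of Theorem 1,*

$$\Delta_*>\max\{\cos^2\alpha,\ 1.624-2\sin\alpha\}.$$

*For every even $N\ge8$, there are leaves with $\Delta_*<1.668+2\sin\alpha$.*

*Proof.* The bound $\cos^2\alpha$ is Theorem 3(a). Suppose that $\Delta_*+2\sin\alpha\le1.624$. Together with $\Delta_*>\cos^2\alpha$, this forces $\sin\alpha<0.4$ and $\Delta_*>2\sin\alpha$.

Since $|\sin x-\sin(x-2\alpha)|\le2\sin\alpha$, the PS curve at $\Delta_*$ then satisfies $0<k+S\le1.624$. Lemma 3, applied at zero phase lag, gives a PS-state with detuning $1.624$. This contradicts Theorem 3(b).

For the example, first take $\alpha=0$, $\mu=(\delta_0+\delta_\infty)/2$ and $\Delta_1=1.6675$. Write the two phases as $m\pm\vartheta$, where $\vartheta=\arg P$ in the half-plane, and put $\cos\vartheta=\tanh d$. Then

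$$\dot d=\cos m,\qquad\dot m=\Delta_1-2\tanh d\,\sin m,\qquad\frac{d}{dt}\log|P|=\frac{\sin m}{\cosh d}.$$

Define the odd function

$$f(d)=\frac{d+\sinh d\cosh d}{2\cosh^2d},\qquad f'=1-2f\tanh d=\frac{1-d\tanh d}{\cosh^2d}.$$

As $f(1.2)>0.5998>1/\Delta_1$, there is $d_1$ with $\Delta_1f(d_1)=1$ and $f'>0$ on $[-d_1,d_1]$. On this interval, the relations

$$\sin m=\Delta_1f(d),\qquad\dot m=\Delta_1f'(d)>0$$

define a solution in which $m$ rotates. The symmetry $(m,d)\mapsto(m+\pi,-d)$ cancels the change of $\log|P|$ over one rotation. We obtain a closed curve $\Gamma$ of index one with $k+S=\Delta_1$.

Now replace each atom by $N/2$ distinct nearby points, and restore $\alpha$. If the two groups are tight enough, $\Gamma$ satisfies

$$k+aS>0,\qquad k+aS-bC<1.668+2\sin\alpha.$$

If $1.668+2\sin\alpha\le\Delta_{PS}$, Lemma 3 proves the claim. Otherwise it follows from $\Delta_*<\Delta_{PS}$. ∎

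***Splay states.—*** On the symmetric leaf, existence extends to smaller networks and to the whole PS region of Ref. [4] with $\alpha>0$.

**Theorem 5.** *Let $N\ge3$, and take the leaf of equally spaced phases. If $0<\alpha<\pi/4$, it carries a PS-state for every $\Delta\ge\Delta_{PS}-\varepsilon$, for some $\varepsilon>0$. If $\pi/4\le\alpha<\pi/2$, it carries one for every $\Delta>2\cos^2\alpha$.*

*Proof.* Let $Q$ be the rotation by $2\pi/N$ about $O$, which preserves every $\mu_s$. Order the lifted phases so that $x_j>x_{j+1}$ and $x_{j+N}=x_j-2\pi$. For any $T>0$, replace $F_s$ by

$$\big(x_{j+1}(T/N)-x_j(0)\big)_{j=1,2,3},$$

again with $x_1(0)=0$, and now with $\Delta\in\mathbb R$.

Its zeros satisfy $\gamma(t+T/N)=Q\gamma(t)$ and are PS-states of period $T$. The inequality $\operatorname{dist}(P,QP)\le T/N$ bounds $P$. Equations (5) and (6) give $|\Delta-\nu|\le2$. The computation at $s=1$ used only $b>0$ and $a>-1$, so the circle is again the unique zero and is nondegenerate. The degree is $\pm1$ for every $T$.

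For a family with bounded zeros and nonzero degree, the Leray–Schauder continuation theorem [16] gives a connected set of zeros joining any two parameter values $T_1<T_2$. At $T_1$ the detuning is at least $2\pi/T_1-2$, which can be made arbitrarily large. At $T_2$ it is strictly below $D(2\pi/T_2)$, by Theorem 2. All intermediate values occur.

For $a>0$, take $T_2=T_*$. For $a\le0$, let $T_2\to\infty$ and use $D(0)=2\cos^2\alpha$. ∎

***Conclusions.—*** For $0<\alpha<\pi/4$, the OA manifold has the strictly highest PS threshold among all leaves with no cluster heavier than $1/8$. Networks with $N\ge8$ therefore sustain stable cycle skipping inside the region that the mean-field diagram assigns to full synchrony alone.

The S-state loses stability at $\Delta=2\cos^2\alpha$ on every leaf, so the window between the two thresholds is wider than predicted. For even $N\ge8$ and small $\alpha$, the largest widening factor lies between $1.23$ and $1.41$.

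The gain depends on the leaf, and we have not estimated the size of the basins. Stability is proved near $\Delta_*$ and for $N\ge8$, while Theorem 5 asserts existence only. The exact infimum of $\Delta_*$ remains open. We conjecture that, as $\alpha\to0$, it is approached by two equal clusters.

---

[1] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[2] S. Watanabe and S. H. Strogatz, Physica D **74**, 197 (1994).

[3] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos **19**, 043104 (2009).

[4] P. Pomés, B. Pietras, and E. Montbrió, *Synchronization modes in bipartite oscillator networks*, arXiv:2606.20345.

[5] V. Vlasov, A. Pikovsky, and E. E. N. Macau, Chaos **25**, 123120 (2015).

[6] A. Pikovsky and M. Rosenblum, Phys. Rev. Lett. **101**, 264103 (2008).

[7] D. G. Aronson, M. Golubitsky, and J. Mallet-Paret, Nonlinearity **4**, 903 (1991).

[8] R. E. Mirollo, SIAM J. Math. Anal. **25**, 1176 (1994); R. Mirollo and N. Rosen, SIAM J. Appl. Math. **60**, 1471 (2000).

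[9] M. Dipoppa, M. Krupa, A. Torcini, and B. S. Gutkin, SIAM J. Appl. Dyn. Syst. **11**, 864 (2012).

[10] B. Chen, J. R. Engelbrecht, and R. Mirollo, J. Phys. A **50**, 355101 (2017).

[11] R. Foote, M. Levi, and S. Tabachnikov, Amer. Math. Monthly **120**, 199 (2013).

[12] M. Schneider, Proc. London Math. Soc. **105**, 424 (2012).

[13] R. Osserman, Bull. Amer. Math. Soc. **84**, 1182 (1978).

[14] H. W. Knobloch, Math. Z. **82**, 177 (1963); C. De Coster and P. Habets, *Two-Point Boundary Value Problems: Lower and Upper Solutions* (Elsevier, 2006).

[15] M. G. Crandall and P. H. Rabinowitz, Arch. Ration. Mech. Anal. **58**, 207 (1975).

[16] J. Leray and J. Schauder, Ann. Sci. École Norm. Sup. **51**, 45 (1934).
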